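# The memory barrier for estimation and epidemic change-point detection in general integer-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study count time series in which only the conditional mean is modelled. The available theory requires the influence of the observation at lag $k$ to be $O(k^{-\gamma})$ with $\gamma>3/2$. We prove that this exponent is a barrier for all procedures: root-$n$ estimation is possible throughout the class if and only if $\gamma\ge 3/2$, even for bounded counts that mix faster than any polynomial. We then treat the range $1<\gamma<3/2$ for nonlinear autoregressions with hyperbolic weights. The minimax rate for the intercept is $(n\log^2n)^{1-\gamma}$. This is also the detection boundary for an epidemic formed by splicing stationary regimes. If the parameter switches inside the recursion instead, the boundary has the much smaller order $(\log n\,\log\log n/n)^{1/2}$. A self-normalized test attains it, with the exact constant for a class of threshold models.

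## 1 Introduction

In an epidemic change, a parameter leaves its baseline at an unknown date and returns to it later (Levin and Kline (1985), Yao (1993)). Diop and Kengne (2021a) studied this problem for counts whose conditional distribution is unknown. Let $\{Y_t,\,t\in\mathbb Z\}$ take values in $\mathbb N_0$, let $\mathcal F_t=\sigma(Y_s,\,s\le t)$, and let $\Theta\subset\mathbb R^d$ be compact.

**Class $\mathcal{OD}_{\mathcal T}(f_\theta)$.** The process is in this class when
$$\mathbb E(Y_t\mid\mathcal F_{t-1})=f_\theta(Y_{t-1},Y_{t-2},\dots)\quad\text{for all }t\in\mathcal T. \tag{1.1}$$

Diop and Kengne require the Lipschitz coefficient of $f_\theta$ at lag $k$ to be $O(k^{-\gamma})$ with $\gamma>3/2$, although the model makes sense for every $\gamma>1$. The same exponent appears in Robinson and Zaffaroni (2006), Bardet and Wintenberger (2009), Doukhan and Kengne (2015) and Diop and Kengne (2021b). It takes the form of a bound on the initialization error in Ahmad and Francq (2016) and Armillotta and Gorgi (2024).

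The reason is that the unobserved values $Y_0,Y_{-1},\dots$ contribute about $t^{1-\gamma}$ to the mean of $Y_t$. Robinson and Zaffaroni observed that this appears to bias the quasi-likelihood estimator when $\gamma\le3/2$. Other estimators can avoid the bias in linear models; see Giraitis and Robinson (2001). To our knowledge, it was not known whether the exponent limits all procedures in the class (1.1), or what can be achieved below it.

Firstly, we show that $3/2$ is the exact threshold for root-$n$ estimation. The obstruction occurs in the model
$$f_\theta(y)=\theta+\sum_{k\ge1}a_kh(y_k),\qquad a_k\sim ak^{-\gamma}, \tag{1.2}$$
as soon as $h$ is not affine. An example is the threshold model $h(y)=(y-r)_+$ of Doukhan and Kengne (2015). For $1<\gamma<3/2$ the minimax rate is
$$\rho_n=(n\log^2n)^{1-\gamma}.$$
The mechanism is that (1.1) lets the mean of $h(Y_t)$ drift slowly, and such a drift in the unobserved past can imitate a different intercept. A second construction shows that no polynomial mixing assumption restores the root-$n$ rate in the general class.

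Secondly, we determine which epidemics can be detected in (1.2). A change may be modelled by splicing stationary processes, or by switching the parameter in the recursion. The first is commonly regarded as an approximation of the second. Below $3/2$ their detection boundaries differ by a power of $n$. For splicing, the boundary is $\rho_n$. For a switch of size $\delta$ on $(n\tau_1,n\tau_2]$, with conditional variances at most $\sigma^2$, our test succeeds above
$$\delta^2\max_{i=1,2}\tau_i\sqrt{1-\tau_i}=(3-2\gamma)\,\sigma^2\,\frac{\log n\,\log\log n}{n}. \tag{1.3}$$
This order is optimal for every non-affine $h$, and the constant is optimal for the threshold models specified in Section 3. Thus a change can be detected when it is far smaller than the error of any estimator of the baseline. Only the more visible endpoint of the epidemic enters (1.3).

Several tools are classical. Our upper bounds are related to analytic extrapolation (Trefethen (2020)). Logarithmic losses over analytic classes are known in Gaussian noise, for function estimation (Golubev *et al.* (1996)) and for jump location (Goldenshluger *et al.* (2006)). We average likelihood ratios over disjoint locations as in Dümbgen and Spokoiny (2001). The main new step is to produce the least favourable analytic perturbations from the past of a stationary ergodic count process obeying (1.1).

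Section 2 gives the assumptions and the results on estimation. Section 3 deals with testing, and Section 4 contains the proofs.

## 2 Assumptions and optimal estimation

We observe $Y_1,\dots,Y_n$ and use the following notation.

- $\lambda_t(\theta)=f_\theta(Y_{t-1},Y_{t-2},\dots)$ and $\widehat\lambda_t(\theta)=f_\theta(Y_{t-1},\dots,Y_1,0,\dots)$.
- $e_t=Y_t-\mathbb E(Y_t\mid\mathcal F_{t-1})$ and $\sigma_t^2=\mathbb E(e_t^2\mid\mathcal F_{t-1})$.
- $P^n$ is the law of $(Y_1,\dots,Y_n)$ under $P$, and TV is total variation distance.
- $\psi[t]=n\int_{(t-1)/n}^{t/n}\psi(z)\,dz$ for a function $\psi$ on $(0,1]$.
- $w(z)=\operatorname{arccosh}(z^{-1/2})$ and $\ell_n=\log\log n$.

The general assumptions are those of Diop and Kengne (2021a).

**Assumption A$_i(\Theta)$** ($i=0,1,2$). The map $\theta\mapsto f_\theta(y)$ is $C^i$, and
$$\sup_{\theta\in\Theta}\|\partial^i_\theta f_\theta(y)-\partial_\theta^if_\theta(y')\|\le\sum_{k\ge1}\alpha_k^{(i)}|y_k-y_k'|,$$
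where $\sum_k\alpha_k^{(0)}<1$ and $\sum_k\alpha_k^{(i)}<\infty$.

- **(A0)** $f_\theta$ is bounded away from zero, and $\lambda_0(\theta)=\lambda_0(\theta')$ a.s. only if $\theta=\theta'$.
- **(A1)** The true value $\theta^*$ is interior to $\Theta$.
- **(A2)** The components of $\partial_\theta\lambda_0(\theta^*)$ are linearly independent random variables.

**Proposition 2.1.** *Let $Y\in\mathcal{OD}_{\mathbb Z}(f_{\theta^*})$ be stationary and ergodic with $\mathbb EY_0^2<\infty$. Assume A$_0(\Theta)$, A$_1(\Theta)$, (A0)–(A2), and $\alpha_k^{(0)}=O(k^{-\gamma})$ with $1<\gamma<2$. There is an estimator, depending only on the model $f$, whose error is $O_P(n^{-1/2}+n^{1-\gamma})$.*

We now turn to the model (1.2).

**Assumption H.** The set $\Theta\subset(0,\infty)$ is a nondegenerate compact interval, and $h:\mathbb N_0\to[0,\infty)$ is 1-Lipschitz. The weights satisfy $a_k\ge0$, $A:=\sum_ka_k<1$ and
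$$a_k=ak^{-\gamma}+O(k^{-\gamma'}),\qquad a>0,\quad 1<\gamma<3/2<\gamma'<2.$$

This covers fractional-difference weights and implies A$_i(\Theta)$, (A0) and (A2). The weights are taken as known until Proposition 3.4. Let $\mathcal P_M$ be the set of stationary ergodic laws in $\bigcup_\theta\mathcal{OD}_{\mathbb Z}(f_\theta)$ with $\mathbb EY_0^4\le M$.

The observable residuals are
$$R_t:=Y_t-\sum_{k<t}a_kh(Y_{t-k})=\theta+F_t+e_t,\qquad F_t=\sum_{j\ge0}a_{t+j}h(Y_{-j}). \tag{2.1}$$
Put $s_\xi(z)=\sin(\xi w(z))$ and define
$$\widehat\theta_n=\frac{\sum_{t=1}^ns_{\xi_n}[t]\,R_t}{\sum_{t=1}^ns_{\xi_n}[t]},\qquad \xi_n=\Big\lceil\frac{3-2\gamma}{2\pi}\log n\Big\rceil .$$

**Theorem 2.2.** *Assume H.*

*(i) For every $M$, $\ \sup_{\mathcal P_M}\mathbb E|\widehat\theta_n-\theta|=O(\rho_n)$.*

*(ii) If $h$ is not affine and $M$ is large enough, then*
$$\liminf_{n\to\infty}\ \rho_n^{-1}\inf_{\widetilde\theta_n}\sup_{\mathcal P_M}\mathbb E|\widetilde\theta_n-\theta|>0 .$$
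*Moreover, there are an interval $I$ and a family $(P_\theta)_{\theta\in I}\subset\mathcal P_M$, not depending on $n$, such that every estimator satisfies*
$$\int_IP_\theta\big(|\widetilde\theta_n-\theta|\le r_n\big)\,d\theta\to0\qquad\text{whenever } r_n=o(\rho_n/\log^2n).$$

*(iii) If $h$ is affine, the minimax risk over $\mathcal P_M$ is $O(n^{-1/2})$.*

Passing to a subsequence in (ii) shows that every estimator fails to be root-$n$ consistent under $P_\theta$ for almost all $\theta\in I$. Together with Proposition 2.1, this shows that root-$n$ estimation is possible throughout the class exactly when $\gamma\ge3/2$.

The laws in (ii) contain a persistent hidden factor. Excluding persistence does not move the threshold.

**Theorem 2.3.** *Let $1<\gamma<3/2$. There exist*

- *a model $f_\theta=\theta+g$ satisfying A$_i(\Theta)$ for $i=0,1,2$, with $\alpha_k^{(0)}=O(k^{-\gamma})$;*
- *a family $\mathcal M$ of stationary processes in this model, with values in $\{0,\dots,31\}$, which satisfy (A0)–(A2) and whose $\beta$-mixing coefficients are uniformly bounded by $Ce^{-c\sqrt k}$;*
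- *a sequence $d(n)=n^{1-\gamma-o(1)}$;*

*such that, for every estimator, some member of $\mathcal M$ has*
$$\limsup_{n\to\infty}\mathbb P\big(|\widetilde\theta_n-\theta|\ge d(n)/2\big)\ge 1/2 .$$

## 3 Change-point test and asymptotic results

Let $\delta_n=\theta_2-\theta_1$ and $\chi_t=\mathbf 1\{t_1<t\le t_2\}$. We consider one null hypothesis and two alternatives.

- $H_0$: the process has a law in $\mathcal P_M$.
- $H_1^{\rm s}$ (splicing): $Y_t=(1-\chi_t)Y_t^{(1)}+\chi_tY_t^{(2)}$, where $Y^{(i)}$ has a law in $\mathcal P_M$ with parameter $\theta_i$.
- $H_1^{\rm r}$ (switch in the recursion): $\sup_{t\le n}\mathbb EY_t^4\le M$, and (1.1) holds for $1\le t\le n$ with parameter $\theta_1+\delta_n\chi_t$.

The alternative $H_1^{\rm s}$ is that of Diop and Kengne (2021a). As in their paper, the dependence between $Y^{(1)}$ and $Y^{(2)}$ is unrestricted, and our lower bounds use this freedom.

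**Assumption B.** The dates are unknown and satisfy $t_i/n\to\tau_i$, with $0<\tau_1<\tau_2<1$.

**Theorem 3.1.** *Consider $H_0$ against $H_1^{\rm s}$ under B.*

*(i) Assume H and fix $\alpha,\tau_0>0$. There is a test of level $\alpha$ on $\mathcal P_M$ whose power tends to one whenever $|\delta_n|/\rho_n\to\infty$ and $\min(\tau_1,\tau_2-\tau_1)>\tau_0$.*

*(ii) Assume H, with $h$ not affine and $M$ large. If $\delta_n=o(\rho_n)$, the worst-case power of any test exceeds its size by at most $o(1)$.*

*(iii) In the model of Theorem 2.3, the conclusion of (ii) holds with $\delta_n=d(n)$, with the null process and both regimes in $\mathcal M$.*

Under $H_1^{\rm r}$ the same nearly analytic function $F_t$ runs through all three regimes, so it can be filtered out. Set
$$\phi(x)=\frac1\pi\int_1^\infty\frac{\sin(\xi x)}{\xi}\,d\xi,\qquad \Xi_n=\Big\lceil\frac{(3-2\gamma)\log n+10\ell_n}{\pi}\Big\rceil,$$
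$$\psi_\tau(z)=\phi\big(\Xi_n(w(z)-w(\tau))\big)+\phi\big(\Xi_n(w(z)+w(\tau))\big).$$
Let $\mathcal T_n$ be the set of multiples of $1/\lceil\ell_n\log n\rceil$ in $(0,1)$. With $q_n=n(\log n)^{-5/4}$ and $\bar R=n^{-1}\sum_tR_t$, define
$$S_\tau=\sum_{t=1}^n\psi_\tau[t](R_t-\bar R),\qquad \widehat V_\tau=q_n+\sum_{t=1}^n\psi_\tau[t]^2(R_t-\bar R)^2,\qquad \widehat Q_n=\max_{\tau\in\mathcal T_n}\frac{S_\tau^2}{\widehat V_\tau}.$$
The boundary (1.3) is
$$\delta_n^*(\sigma)=\sigma\Big(\frac{(3-2\gamma)\,\ell_n\log n}{\kappa\, n}\Big)^{1/2},\qquad \kappa=\max_{i=1,2}\tau_i\sqrt{1-\tau_i}.$$

**Theorem 3.2.** *Assume H, fix $\varepsilon>0$, and reject when $\widehat Q_n>2(1+\varepsilon)\ell_n$.*

*(i) The rejection probability tends to zero uniformly under $H_0$. The same holds without stationarity, that is, under $H_1^{\rm r}$ with $\delta_n=0$.*

*(ii) Under $H_1^{\rm r}$ and B, the rejection probability tends to one if $\sigma_t^2\le\sigma^2$ for $1\le t\le n$ and $\liminf\delta_n^2/\delta_n^*(\sigma)^2>1+\varepsilon$.*

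The test uses neither $\sigma$ nor the dates. For the converse we need a supply of conditional laws.

**Assumption R$(\sigma)$ at $\theta_0$.** There are a finite set $S\subset\mathbb N_0$, a point $y_*\in\mathbb N_0\setminus S$ and a compact interval $\mathcal X$ such that:

- $h(y)=h_0+by+c_*\mathbf 1\{y=y_*\}$ on $S\cup\{y_*\}$, with $c_*\ne0$;
- $\theta_0+Ah(y)$ is interior to $\mathcal X$ for every $y\in S\cup\{y_*\}$;
- there is a stochastically increasing family $(\nu_x)_{x\in\mathcal X}$ of laws on $S$ with mean $x$ and variance at least $\sigma^2$.

**Example 1.** Every non-affine $h$ satisfies R$(\sigma)$ at every $\theta_0>0$, for some $\sigma>0$. Take $S=\{0,K\}$, where $K>\theta_0+A(h(0)+K)$ and $h$ is not affine on $\{0,\dots,K\}$. Choose $y_*\in(0,K)$ at which $h$ is off the chord, and take $\mathcal X\subset(0,K)$.

**Example 2.** Let $h$ be non-affine but affine on $\{r,r+1,\dots\}$, such as $(y-r)_+$ or $\min(y,r)$. Let $\theta_0>r+1$ and $\sigma^2>1/4$. Take $Z$ centred with values $-1/2$ and $2\sigma^2-1/2$, and independent uniform variables $U,U'$ on $[0,1]$. Let $\nu_x$ be the law of
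$$\lfloor x+Z+U+U'-1/2\rfloor,$$
a dithered rounding as in Gray and Stockham (1993). Its mean is $x$ and its variance is $\operatorname{Var}Z+\frac1{12}+\frac16=\sigma^2$. Thus R$(\sigma)$ holds with variance exactly $\sigma^2$, for $\mathcal X=[r+1,K]$ and $K$ large. For $h(y)=(y-r)_+$, the same laws also work when $1<\theta_0<r-2\sigma^2-2$, with $\mathcal X=[1,\theta_0+1]$ and $y_*=r+1$.

**Theorem 3.3.** *Assume H, and R$(\sigma)$ at an interior point $\theta_1$ of $\Theta$. For each $\varepsilon\in(0,1)$ there is a bounded stationary ergodic law $P\in\mathcal{OD}_{\mathbb Z}(f_{\theta_1})$ with the following property.*

*Let $0<\tau_1<\tau_2<1$ and $|\delta_n|\le(1-\varepsilon)\delta_n^*(\sigma)$. For any tests $\varphi_n$, there are laws $Q_n$ satisfying $H_1^{\rm r}$ and B such that*
$$\mathbb E_{Q_n}\varphi_n\le\mathbb E_P\varphi_n+o(1).$$
*The laws $Q_n$ agree with $P$ up to time $0$, and all values lie in $S\cup\{y_*\}$. If every $\nu_x$ has variance $\sigma^2$, then $|\sigma_t^2-\sigma^2|\le\varepsilon$ under $P$ and, for large $n$, under $Q_n$.*

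By Example 1, the order in (1.3) is optimal for every non-affine $h$ when $M$ and the variance bound are large enough. In Example 2, apply the theorem with a slightly smaller $\sigma$. For $M$ large, $\delta_n^*(\sigma)$ is then the exact detection boundary over laws with conditional variances at most $\sigma^2$. We do not claim that the constant is exact in other cases.

Finally, the loss of rate is confined to the intercept.

**Proposition 3.4.** *Let H hold with $a_k=a_k(\vartheta^*)$, where $\vartheta^*$ is an unknown interior point of a compact convex set. Suppose that the $a_k(\cdot)$ are $C^1$, that $\sum_k\sup_\vartheta(|a_k|+\|\partial_\vartheta a_k\|)<\infty$, and that $\gamma$ is Lipschitz in $\vartheta$. Suppose also that $\vartheta\mapsto(a_k(\vartheta))_k$ and its derivative at $\vartheta^*$ are injective.*

*(i) There is an estimator with $\widetilde\vartheta_n-\vartheta^*=O_P(n^{-1/2})$ under each law in $\mathcal P_M$ for which $h(Y_0)$ is not $\mathcal F_{-1}$-measurable.*

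*(ii) Whenever an estimator has this rate, substituting it for $\vartheta^*$ preserves $\widehat\theta_n-\theta=O_P(\rho_n)$ and the limits in Theorem 3.2.*

## 4 Proofs of the main results

The positive constants $C,c$ do not depend on $n$ and may change from line to line. We write $(a*u)_t=\sum_{k\ge1}a_ku_{t-k}$.

### 4.1 Proof of Proposition 2.1

We use indicator instruments, an idea of Domínguez and Lobato (2004). List the indicators $\iota_1,\iota_2,\dots$ of the sets of sequences with a given finite initial word, so that $\iota_j$ uses at most $j$ coordinates. Put
$$\widehat g_j(\theta)=\frac1n\sum_{t=j+1}^n\iota_j(Y_{t-1},\dots)\big(Y_t-\widehat\lambda_t(\theta)\big),\qquad |g|_*=\sum_j2^{-j}|g_j|,$$
and let $\widetilde\theta_n$ minimize $|\widehat g(\theta)|_*$. Martingale orthogonality and $\mathbb E|\lambda_t-\widehat\lambda_t|\le Ct^{1-\gamma}$ give
$$\mathbb E|\widehat g(\theta^*)|_*\le C(n^{-1/2}+n^{1-\gamma}).$$

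Let $g_j(\theta)=\mathbb E[\iota_j(Y_{-1},\dots)(\lambda_0(\theta^*)-\lambda_0(\theta))]$. By A$_0(\Theta)$, A$_1(\Theta)$ and the uniform ergodic theorem, $\widehat g\to g$ and $\partial\widehat g\to\partial g$ in $|\cdot|_*$, uniformly on $\Theta$ in probability. The instruments determine conditional expectations given $\mathcal F_{-1}$. Hence $g$ vanishes only at $\theta^*$ by (A0), and $\partial g(\theta^*)$ is injective by (A2). So $\widetilde\theta_n$ is consistent, and
$$(c-o_P(1))\|\widetilde\theta_n-\theta^*\|\le|\widehat g(\widetilde\theta_n)-\widehat g(\theta^*)|_*\le2|\widehat g(\theta^*)|_*.\qquad\blacksquare$$

### 4.2 Proof of Theorem 2.2

The inverse of $w(\cdot)$ is $z(w)=\cosh^{-2}w$. It maps the strip $|\operatorname{Im}w|<\pi/2$ onto $\mathbb C\setminus(-\infty,0]$, identifying only $w$ and $-w$. Put
$$J(w)=-z'(w)=\frac{2\sinh w}{\cosh^3w},\qquad\text{so that}\quad J(w(\tau))=2\tau\sqrt{1-\tau}.$$
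For bounded $\psi$, let $B(\psi)=\int_0^\infty\big|\int_0^1\psi(z)(x+z)^{-\gamma}dz\big|\,dx$.

**Lemma 4.1.** *If $|\psi|\le1$ and $\sup_{t\le0}\mathbb EY_t^4\le M$, then*
$$\mathbb E\Big|\sum_{t=1}^n\psi[t]F_t\Big|\le C\big(n^{2-\gamma}B(\psi)+n^{2-\gamma'}\big). \tag{4.1}$$
*For $\xi\ge1$,*
$$\int_0^1s_\xi=\frac{\pi\xi^2}{2\sinh(\pi\xi/2)},\qquad B(s_\xi)\le C\xi^{4-2\gamma}e^{-\pi\xi/2}. \tag{4.2}$$

**Proof.** The left side of (4.1) is at most $C\sum_{j\ge0}|\sum_t\psi[t]a_{t+j}|$. For $s\in[t-1,t]$ and $x\in[j+1,j+2]$, we have $|a_{t+j}-a(s+x)^{-\gamma}|\le C(t+j)^{-\gamma'}$. Integrating over these cells and rescaling by $n$ gives (4.1).

Integration by parts gives $\int_0^1s_\xi=\xi\int_0^\infty\cos(\xi w)\cosh^{-2}w\,dw$, which is a standard Fourier integral with the stated value.

Since $J$ is odd and $z$ is even,
$$\int_0^1s_\xi(z)(x+z)^{-\gamma}dz=\frac1{2i}\int_{\mathbb R}e^{i\xi w}J(w)(x+z(w))^{-\gamma}dw .$$
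For $x>0$ the integrand is analytic in the strip and decays exponentially in closed substrips. Move the contour to $w=s+i(\pi/2-1/\xi)$. On this line,
$$|\cosh w|^2=\sinh^2s+\sin^2(1/\xi),\qquad \operatorname{Re}\cosh w=\cosh s\,\sin(1/\xi).$$
Put $D(s)=\cosh s/|\cosh w|^3$. Then $|J(w)|\le2D(s)$ and
$$\operatorname{dist}(z(w),(-\infty,0])\ge|z(w)|\cos(\arg\cosh w)=D(s)\sin(1/\xi).$$
Also $\int_0^\infty|x+z|^{-\gamma}dx\le C\operatorname{dist}(z,(-\infty,0])^{1-\gamma}$. Therefore
$$B(s_\xi)\le Ce^{-\pi\xi/2}\xi^{\gamma-1}\int_{\mathbb R}D(s)^{2-\gamma}ds .$$
We have $D(s)\le C(|s|+1/\xi)^{-3}$ for $|s|\le1$, and $D(s)\le Ce^{-2|s|}$ otherwise. The last integral is thus at most $C\xi^{5-3\gamma}$. $\blacksquare$

**Proof of (i).** By (2.1), Lemma 4.1 and martingale orthogonality,
$$\mathbb E|\widehat\theta_n-\theta|\le C\big(n^{1-\gamma}\xi_n^{2-2\gamma}+n^{-1/2}e^{\pi\xi_n/2}\big).$$
The first term is $O(\rho_n)$. The second is $O(n^{-1/2+(3-2\gamma)/4})=o(\rho_n)$.

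**Proof of (iii).** Let $h(y)=h_0+by$ and $\mu=\mathbb EY_0$. Then $Y-\mu=b\,a*(Y-\mu)+e$ with $|b|A<1$, so $Y-\mu$ is a summable linear filter of $e$. The sample mean therefore has $L^2$ error $O(n^{-1/2})$. The claim follows from $\theta=(1-bA)\mu-Ah_0$.

Part (ii) needs three lemmas. For a sequence $v$ and $N\ge1$, put
$$\|v\|_{(N)}^2=N^{-1}\sum_tv_t^2+N\sum_t(v_{t+1}-v_t)^2 .$$
Note that $\|v\|_\infty\le\|v\|_{(N)}$.

*A stationary factor that hides smooth shifts.* Fix a small $\eta>0$ and an integer $L_0\ge0$. Take independent variables $\upsilon_t$, uniform on $[0,1]$, and $\zeta_{i,t}$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$T_i(t)=\min\{s\ge t:\upsilon_s\le2^{-i}\},\qquad c_i=\frac{\eta}{3(1+|i-L_0|)^2},\qquad m_t=4\eta+\sum_{i\ge0}c_i\,\zeta_{i,T_i(t)} .$$
Then $m$ is stationary, with values in $[3\eta,5\eta]$.

**Lemma 4.2.** *Let $L=\lceil\log_2N\rceil$. For deterministic $v$, the laws of $m$ and $m+v$ are within $Cc_L^{-1}\|v\|_{(N)}$ in total variation.*

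**Proof.** Since $T_0(t)=t$,
$$v_t=\sum_{i<L}\big(v_{T_i(t)}-v_{T_{i+1}(t)}\big)+v_{T_L(t)} .$$
Also $T_{i+1}\circ T_i=T_{i+1}$. Given $\upsilon$, we therefore obtain $m+v$ by shifting each $\zeta_{i,s}$ with $\upsilon_s\le2^{-i}$ and $i\le L$. The shift is $(v_s-v_{T_{i+1}(s)})/c_i$ if $i<L$, and $v_s/c_L$ if $i=L$.

The square root of the density of $\zeta_{i,s}$ is in $H^1(\mathbb R)$. A shift by $x$ therefore costs at most $Cx^2$ in squared Hellinger distance, and this distance is subadditive over products.

Given $\upsilon_s\le2^{-i}$, the gap $T_{i+1}(s)-s$ has a law free of $s$, with second moment at most $C4^i$. Moreover $\sum_s(v_s-v_{s+k})^2\le k^2\sum_s(v_{s+1}-v_s)^2$. Averaging over $\upsilon$ gives
$$\mathrm{TV}^2\le C\sum_{i<L}\frac{2^i}{c_i^2}\sum_s(v_{s+1}-v_s)^2+\frac{C}{2^Lc_L^2}\sum_sv_s^2 .$$
Conclude with $c_L/c_i\le(1+L-i)^2$. $\blacksquare$

*The count process.* Assume R$(\sigma)$ at an interior point $\theta_0$. Let $\mathcal K(\lambda,p)$ be the law that gives mass $p$ to $y_*$ and otherwise draws from $\nu_x$, where $x=(\lambda-py_*)/(1-p)$. Under this law,
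$$\mathbb EY=\lambda,\qquad \mathbb Eh(Y)=h_0+b\lambda+c_*p. \tag{4.3}$$
Choose $\eta$, and then an interval $I\subset\Theta$ around $\theta_0$, small enough that two conditions hold. First, $x\in\mathcal X$ whenever $p\in[\eta,7\eta]$, $\theta\in I$ and $\lambda=f_\theta(y)$ with all $y_k\in S\cup\{y_*\}$. Second, $|b(\theta-\theta_0)/c_*|\le\eta$ on $I$.

Generate $\mathcal K$ from two uniform variables, one for the choice of $y_*$ and one for the quantile of $\nu_x$. By stochastic monotonicity, draws from common uniforms satisfy
$$\mathbb E|Y-Y'|\le|\lambda-\lambda'|+C|p-p'|. \tag{4.4}$$
Using i.i.d. pairs of uniforms independent of $m$, define $P_\theta$ by the recursion
$$Y_t\sim\mathcal K(\lambda_t(\theta),p_t),\qquad p_t=m_t-b(\theta-\theta_0)/c_* .$$
By (4.4), Picard iteration is a contraction of ratio $A$ for $\sup_t\mathbb E|\cdot|$, as in Doukhan and Wintenberger (2008). Its limit is a shift-commuting function of i.i.d. variables, so it is stationary and ergodic. It is adapted to the filtration $\mathcal G_t$ generated by all of $m$ and the uniforms up to time $t$. By (4.3) and the tower property, $P_\theta\in\mathcal{OD}_{\mathbb Z}(f_\theta)$.

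**Lemma 4.3.** *Let $\theta,\theta+\delta\in I$. Let $u$ vanish on $t\ge1$, with $\|u\|_{(N)}$ below a small constant. Take $Y\sim P_\theta$, and construct $Y'$ from the same uniforms with parameter $\theta+\delta$ and*
$$p'=p+(u-b\,a*u-b\delta)/c_* .$$
*Then the law of $Y'$ is within $Cc_L^{-1}\|u\|_{(N)}$ of $P_{\theta+\delta}$ in total variation. With $F'$ defined from $Y'$ as in (2.1),*
$$\mathbb E\sum_{t\ge1}\big(F_t'-F_t-(a*u)_t\big)^2\le C\big(|\delta|+\|u\|_{(N)}\big).$$

**Proof.** The process $Y'$ is the construction of $P_{\theta+\delta}$ with $m$ replaced by $m+v$, where $v=(u-b\,a*u)/c_*$. Since $\|v\|_{(N)}\le C\|u\|_{(N)}\le\eta$, it is well defined, and Lemma 4.2 gives the first claim.

Let $H_t=h(Y_t')-h(Y_t)$. By (4.3),
$$H-u=b\,a*(H-u)+\epsilon,$$
where $\epsilon$ is a $\mathcal G_t$-martingale difference sequence. Boundedness and (4.4) give
$$\sup_t\mathbb E\epsilon_t^2\le C\sup_t\mathbb E|Y_t-Y_t'|\le C(|\delta|+\|u\|_\infty).$$
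As $|b|A<1$, the sequence $H-u$ is a summable filter of $\epsilon$. Minkowski's inequality and orthogonality yield
$$\mathbb E\Big(\sum_{j\ge0}a_{t+j}(H-u)_{-j}\Big)^2\le C(|\delta|+\|u\|_\infty)\sum_{k\ge t}a_k^2 .$$
Sum over $t\ge1$, using $\sum_kka_k^2<\infty$. $\blacksquare$

The next lemma describes functions that the past can produce.

**Lemma 4.4.** *Let $G$ be bounded and analytic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and tend to zero at infinity. Suppose it extends continuously to each side of $(-\infty,0)$. Suppose that $g(x)=-\pi^{-1}\operatorname{Im}G(-x+i0)$ is $C^1$ on $(0,\infty)$, with*
$$g(0+)=0,\qquad |g(x)|+|g'(x)|\le\Gamma(1+x)^{-3/2}.$$
*Then, for each $N\ge1$, there is a sequence $u$ vanishing on $t\ge1$ such that*
$$\|u\|_{(N)}^2+\sum_{t\ge1}\big((a*u)_t-G(t/N)\big)^2\le C\,\Gamma^2N^{2\gamma-2}.$$

**Proof.** Cauchy's formula on a keyhole contour gives $G(z)=\int_0^\infty g(y)(y+z)^{-1}dy$. For $z>0$, the beta integral gives
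$$(y+z)^{-1}=(\gamma-1)\int_y^\infty(x-y)^{\gamma-2}(x+z)^{-\gamma}dx .$$
Hence $G(z)=\int_0^\infty U(x)(x+z)^{-\gamma}dx$, where $U$ is the convolution of $(\gamma-1)x_+^{\gamma-2}$ with $g$ extended by zero.

Because $1<\gamma<3/2$, this kernel is integrable on $(0,1]$ and square integrable on $(1,\infty)$. Young's inequality, applied to $g$ and $g'$, gives $\|U\|_{H^1(\mathbb R)}\le C\Gamma$. In particular $\|U\|_\infty\le C\Gamma$. Put
$$u_{-j}=a^{-1}N^{\gamma-1}\int_j^{j+1}U(s/N)\,ds,\qquad j\in\mathbb Z.$$
Jensen's inequality gives $\|u\|_{(N)}\le C\Gamma N^{\gamma-1}$. Since $G(t/N)=N^{\gamma-1}\int_0^\infty U(s/N)(t+s)^{-\gamma}ds$,
$$|(a*u)_t-G(t/N)|\le C\Gamma N^{\gamma-1}t^{1-\gamma'} .$$
This bound is square summable because $\gamma'>3/2$. $\blacksquare$

**Proof of (ii).** Use Example 1, and set
$$\Phi(z)=\frac{(1+5s)e^{-s}}{(1+s)^4},\qquad s=z^{-1/2}.$$
On the slit plane $\operatorname{Re}s>0$, so $\Phi$ is bounded. Near $s=0$ we have $\Phi=1+O(s^2)$ with real Taylor coefficients, so its imaginary part on the cut is $O(|s|^3)$. For large $|s|$, both $\Phi$ and $\partial_s\Phi$ are $O(|s|^{-3})$, while $|ds/dz|=|s|^3/2$. Thus $G=\delta(\Phi-1)$ satisfies Lemma 4.4 with $\Gamma=C|\delta|$.

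Take $N=n\log^2n$, so that $N^{1-\gamma}=\rho_n$ and $\Phi(t/N)\le C/n$ for $1\le t\le n$. We obtain $u$ with
$$\|u\|_{(N)}^2+\sum_{t=1}^n\big(\delta+(a*u)_t\big)^2\le C(\delta/\rho_n)^2 .$$

Let $|\delta|\le c\rho_n$, apply Lemma 4.3, and condition on $\mathcal G_0$. Along a common path at positive times, the arguments $(\lambda,p)$ of the two kernels differ by
$$\delta+F_t'-F_t\qquad\text{and}\qquad -b\big(\delta+(a*u)_t\big)/c_* .$$
In Example 1, the three masses of $\mathcal K$ are Lipschitz in $(\lambda,p)$ and bounded away from zero. The conditional Kullback–Leibler divergence of the two samples is therefore at most $C$ times the sum of the squares of these differences. Pinsker's inequality and Lemma 4.3 give, uniformly in $\theta$,
$$\mathrm{TV}(P_\theta^n,P_{\theta+\delta}^n)\le C(|\delta|/\rho_n)^{1/2}+Cc_L^{-1}|\delta|/\rho_n . \tag{4.5}$$

Choose first $L_0=L$, so that $c_L=\eta/3$. For $\delta$ a small multiple of $\rho_n$, the distance is at most $1/2$. Le Cam's two-point bound proves the minimax assertion.

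Next choose $L_0=0$. The family no longer depends on $n$, and $c_L^{-1}\le C\log^2n$. Fix $k$. By (4.5), the laws $P^n_{\theta+3ir_n}$, $0\le i<k$, are uniformly within $o(1)$ of one another. The events $\{|\widetilde\theta_n-\theta-3ir_n|\le r_n\}$ are disjoint, so their respective probabilities sum to at most $1+o(1)$. Integration over $\theta$ bounds the upper limit of the integral in the theorem by $|I|/k$. Let $k\to\infty$. $\blacksquare$

### 4.3 Proof of Theorem 2.3

We hide in the counts a pattern that cannot be seen in $n$ observations, but that $f_\theta$ recognizes from $n^{1+o(1)}$ lags.

*The model.* For $j\ge1$, set
$$n_j=2^{j^2},\qquad k_j=3j^2,\qquad N_j=8^jn_j,\qquad d_j=c_0\,2^{-j}k_j^{-1}N_j^{1-\gamma}.$$
Let $d(n)=d_j$ for the least $j$ with $n_j\ge n$. Then $d(n)=n^{1-\gamma-o(1)}$.

Identify $\{0,1\}^{k_j}$ with the field of order $2^{k_j}$. Each of the $2^{k_jn_j}$ polynomials of degree less than $n_j$ defines a Boolean function, namely the first bit of its value. Call this family $\mathcal H_j$. By interpolation, a uniformly chosen member has independent fair values at any $n_j$ distinct points (Joffe (1974)).

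Decode each count into five bits by
$$\min(Y_t,31)=\mathsf B_t+2\mathsf R_t+4\mathsf U_t+8\mathsf S_t+16(\mathsf S_t\oplus\mathsf V_t),$$
where $\oplus$ is addition modulo 2. Say that $t$ has *type* $j$ if the first 1 in $\mathsf R_t,\mathsf R_{t-1},\dots$ is in position $j$. Its *address* is then $\mathsf A_t=(\mathsf U_{t-k_j+1},\dots,\mathsf U_t)$. Define
$$D_{j,t}=\min_{H\in\mathcal H_j}\#\{s\in[t-N_j,t-1]:\ s\text{ has type }j,\ \mathsf V_s\ne H(\mathsf A_s)\},$$
$$g_{j,t}=\min(1,\,2^{j+2}D_{j,t}/N_j),\qquad \lambda_t(\theta)=15+\theta+\sum_jd_jg_{j,t},\qquad \Theta=[1/4,3/4].$$
Only lags up to $2N_j$ enter $D_{j,t}$, and changing one count changes it by at most $k_j$. We may therefore take
$$\alpha_k^{(0)}=4c_0\sum_{j:\,2N_j\ge k}N_j^{-\gamma}\le Cc_0k^{-\gamma}.$$
Choose $c_0$ so that $\sum_k\alpha_k^{(0)}<1$ and $\sum_jd_j\le1/8$.

*The processes.* Let $\omega=(\omega_j)$ with $\omega_j\in\{\varnothing\}\cup\mathcal H_j$, and put $\theta(\omega)=\frac12-\sum_{\omega_j=\varnothing}d_j$. Let $\mathsf R,\mathsf U,\mathsf S$ be independent sequences of fair bits. At a time of type $j$, let $\mathsf V_t$ be a fresh fair bit if $\omega_j=\varnothing$, and let $\mathsf V_t=\omega_j(\mathsf A_t)$ otherwise. In the second case $g_{j,t}\equiv0$.

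Draw $\mathsf B_t$ from a fresh uniform variable, with success probability
$$\theta(\omega)+\sum_jd_jg_{j,t}=\frac12-\sum_{\omega_j=\varnothing}d_j(1-g_{j,t}). \tag{4.6}$$
The four other binary digits of $Y_t$ are each fair given the past. The resulting stationary law $P_\omega$ thus belongs to $\mathcal{OD}_{\mathbb Z}(f_{\theta(\omega)})$ and satisfies (A0)–(A2). Let $\mathcal M=\{P_\omega\}$.

Suppose $\omega_j=\varnothing$ and fix $H$. The count in the definition of $D_{j,t}$ has mean $2^{-j-1}N_j$. It is a function of the $\mathsf R_s$ and of independent fair mismatch bits. There are at most $3N_j$ of these bits, and each changes the count by at most $j$. The bounded differences inequality and a union bound over $H$ give
$$P_\omega(g_{j,t}<1)\le2^{k_jn_j}\exp(-c\,2^jn_j/j^2)\le Ce^{-n_j}. \tag{4.7}$$

*Mixing.* By (4.6) and (4.7), $Y_t$ equals a function of the independent inputs at times in $(t-k,t]$, except with probability at most
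$$\sum_{k_j>k}2^{-j}+C\sum_{2N_j\ge k}e^{-n_j}\le Ce^{-c\sqrt k}.$$
Hence $(Y_t)_{t\ge k}$ agrees with a sequence independent of $\mathcal F_0$, except with probability at most $C\sum_{t\ge k}e^{-c\sqrt t}$. This gives the mixing bound.

*The lower bound.* Fix all coordinates of $\omega$ except $\omega_j$. Compare $\omega_j=\varnothing$ with a uniform choice from $\mathcal H_j$. The parameters differ by $d_j$.

Two length-$k_j$ words of $\mathsf U$ at distinct positions coincide with probability $2^{-k_j}$. If no two such words ending in $[1,n_j]$ coincide, the observed bits $\mathsf V_t$ of type $j$ are independent and fair in both cases, conditionally on the remaining inputs. These bits do not enter $g_{i,t}$ for $i\ne j$. By (4.6) and (4.7), the two laws of $(Y_1,\dots,Y_{n_j})$ are at total variation distance at most
$$n_j^22^{-k_j}+Cn_je^{-n_j}\to0. \tag{4.8}$$

Now make the $\omega_j$ independent, each equal to $\varnothing$ with probability $1/2$ and otherwise uniform. By (4.8), the prior mean of $P_\omega(|\widetilde\theta_{n_j}-\theta(\omega)|\ge d_j/2)$ is at least $1/2-o(1)$. The reverse Fatou lemma supplies one $\omega$ for which the upper limit is at least $1/2$. $\blacksquare$

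### 4.4 Proof of Theorem 3.1

(i) Split the sample into a fixed number of equal blocks, each shorter than $n\tau_0/3$. Compute $\widehat\theta$ from each block alone, and reject if the range of these estimates exceeds $C\rho_n$. By Theorem 2.2(i) and Markov's inequality, the level is at most $\alpha$ for $C$ large. Each of the first two regimes contains a whole block, so the power tends to one.

(ii) Use (4.5) with $L_0=L$. We can couple $Y^{(1)}\sim P_{\theta_0}$ and $Y^{(2)}\sim P_{\theta_0+\delta_n}$ so that they agree on $[1,n]$ with probability tending to one. On that event the spliced sample equals the null sample.

(iii) For the null process and $Y^{(1)}$, take every $\omega_i=\varnothing$. For $Y^{(2)}$, use the same inputs and change only $\omega_j$ to $H$, where $j$ is least with $n_j\ge n$. With $H$ uniform, the argument for (4.8) applies to the spliced sample. For any test, some $H$ therefore gives power at most the size plus $o(1)$. $\blacksquare$

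### 4.5 Proof of Theorem 3.2

Write $\Xi=\Xi_n$ and $\Psi(x)=\pi^{-1}\int_1^\infty\xi^{-2}\cos(\xi x)\,d\xi$. We use the elementary facts
$$|\phi|\le\tfrac12,\qquad \Psi'=-\phi,\qquad |\phi(x)|+|\Psi(x)|\le\frac C{1+|x|},\qquad \int_{\mathbb R}\phi^2=\Psi(0)=\frac1\pi. \tag{4.9}$$

*Removing the past.* We have
$$\psi_\tau=\frac2\pi\int_\Xi^\infty s_\xi\,\frac{\cos(\xi w(\tau))}{\xi}\,d\xi,$$
and the partial integrals are uniformly bounded. So (4.2) gives $B(\psi_\tau)+|\int_0^1\psi_\tau|\le C\Xi e^{-\pi\Xi/2}$.

With bars denoting sample means, write
$$R_t-\bar R=e_t+D_t+\delta_n(\chi_t-\bar\chi),\qquad D_t=F_t-\bar F-\bar e .$$
We have $\mathbb E|\bar F+\bar e|\le Cn^{1-\gamma}$ and $e^{\pi\Xi/2}\ge n^{3/2-\gamma}\log^5n$. Hence (4.1) and $\mathbb EF_t^2\le Ct^{2-2\gamma}$ yield
$$\mathbb E\Big|\sum_t\psi_\tau[t]D_t\Big|\le\frac{C\sqrt n}{\log^4n},\qquad \mathbb E\sum_tD_t^2\le Cn^{3-2\gamma}. \tag{4.10}$$
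Put $M_\tau=\sum_t\psi_\tau[t]e_t$ and $V_\tau=\sum_t\psi_\tau[t]^2\sigma_t^2$. The fourth moment bound gives
$$\mathbb E\Big(\sum_t\psi_\tau[t]^2e_t^2-V_\tau\Big)^2\le Cn. \tag{4.11}$$

(i) Let $\delta_n=0$. Since $|\mathcal T_n|\le\ell_n\log n$, (4.10) and (4.11) imply, uniformly over $\mathcal T_n$,
$$S_\tau=M_\tau+o_P(\sqrt{q_n}),\qquad \widehat V_\tau=(1+o_P(1))(V_\tau+q_n).$$
Truncate $e_t$ at $n^{1/3}$ and recentre it conditionally. This does not increase its conditional variance. The expected sum of the absolute changes is $O(1)$, so all the $M_\tau$ change by $O_P(1)$ simultaneously.

Freedman's (1975) inequality states that a martingale $X$ with increments bounded by $b_0$ satisfies
$$\mathbb P(|X_n|\ge x,\ \langle X\rangle_n\le v)\le2\exp\{-x^2/(2v+2b_0x)\}.$$
With probability tending to one, $\sum_t\sigma_t^2\le n\log n$. All the $V_\tau+q_n$ then lie in $[q_n,2n\log n]$. Cover this range by $O(\ell_n)$ intervals $[v,(1+\varepsilon/4)v]$. On each, apply the inequality with $x^2=2(1+\varepsilon/2)\ell_nv$ and $b_0=2n^{1/3}$, noting that $b_0x=o(v)$.

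A union bound shows that some truncated $M_\tau^2/(V_\tau+q_n)$ exceeds $2(1+\varepsilon/2)\ell_n$ with probability at most
$$o(1)+C\ell_n^2\log n\,\exp\Big\{-(1+o(1))\frac{1+\varepsilon/2}{1+\varepsilon/4}\,\ell_n\Big\}\to0 .$$
All bounds depend on the law only through $M$.

(ii) Let $\tau_i$ attain $\kappa$, and let $\tau\in\mathcal T_n$ be nearest to $t_i/n$. Then $|\tau-t_i/n|=o(1/\Xi)$. Put $\mathcal E_n=2n\kappa/(\pi\Xi)$. By Jensen's inequality and (4.9),
$$\sum_t\psi_\tau[t]^2\le n\int_0^1\psi_\tau^2=(1+o(1))\mathcal E_n .$$
Next,
$$\sum_t\psi_\tau[t]\chi_t=n\int_{w(t_2/n)}^{w(t_1/n)}\psi_\tau(z(w))J(w)\,dw .$$
Integrate by parts using $\Psi'=-\phi$. One boundary term has absolute value $(1+o(1))\,nJ(w(\tau_i))\Psi(0)/\Xi=(1+o(1))\mathcal E_n$. By (4.9), all other terms are $o(n/\Xi)$. Also $\sum_t\psi_\tau[t]=o(\mathcal E_n)$ and $q_n=o(\mathcal E_n)$. With (4.10) and (4.11), this gives
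$$|S_\tau|\ge(1+o(1))|\delta_n|\mathcal E_n-O_P(\sqrt{\mathcal E_n}),\qquad \widehat V_\tau\le(1+o_P(1))(\sigma+|\delta_n|)^2\mathcal E_n .$$
Finally, $x/(\sigma+x)$ is increasing, $\delta_n^*(\sigma)\to0$, and $\delta_n^*(\sigma)^2\mathcal E_n/\sigma^2\sim2\ell_n$. The claim follows. $\blacksquare$

### 4.6 Proof of Theorem 3.3

Take $P=P_{\theta_1}$ from Section 4.2, with $\theta_0=\theta_1$ and $L_0=0$. The variance of $\mathcal K$ is that of $\nu_x$ plus $O(\eta)$. Choose $\eta$ so that this error is below $\varepsilon\min(\sigma^2,1/2)$.

Write $\delta=\delta_n$, and now define $\Xi$ by
$$e^{\pi\Xi/2}=n^{3/2-\gamma}\log^{-6}n .$$
Near each $n\tau_i$, choose $D=\lfloor\log n/\ell_n^4\rfloor$ candidate dates, spaced by $\lceil n\ell_n^3/\log n\rceil$. They all lie within $o(n)$ of $n\tau_i$. The estimates below are uniform over pairs $(t_1,t_2)$ of candidates.

For a candidate $t_0$, put
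$$\phi_{t_0}(z)=\phi(x)\mathbf 1\{|x|\le\ell_n^2\},\qquad x=\Xi\big(w(z)-w(t_0/n)\big).$$
For large $n$, the sequences $\phi_{t_0}[\cdot]$ are supported on disjoint time intervals. Set $\Delta_t^0=\delta(\phi_{t_2}[t]-\phi_{t_1}[t])$.

*Step 1: an analytic function cancels the epidemic except at its endpoints.* Let $w_i=w(t_i/n)$, and put
$$\mu(z)=\frac{z^2}{(1+\sqrt z)^8},\qquad k(w)=\frac{\mathbf 1\{w_2\le|w|<w_1\}}{\mu(z(w))}.$$
Let $H$ be obtained from $k$ by restricting its Fourier transform to $[-\Xi,\Xi]$. Then $H$ is even, entire and real on $\mathbb R$, and
$$|H^{(j)}(w)|\le C\Xi^{j+1}e^{\Xi|\operatorname{Im}w|},\qquad j=0,1,2.$$
By evenness, $G(z)=\mu(z)H(w(z))$ is analytic on the slit plane and real on $(0,\infty)$. It satisfies $|G'|\le C\Xi^3$ on $(0,1]$.

On the cut $z=-x$ we have $w=\pm\operatorname{arcsinh}(x^{-1/2})+i\pi/2$, so $|dw/dx|\le1/(2x)$. Also $|\mu(z)|\le\min(|z|^2,|z|^{-2})$ and $|\mu'(z)|\le C|\mu(z)/z|$. Thus $G$ satisfies Lemma 4.4 with $\Gamma=C\Xi^2e^{\pi\Xi/2}$.

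The function $k$ has four jumps, and elsewhere a bounded derivative of compact support. A jump of size $\beta$ at $w_0$ contributes $\beta\phi(\Xi(w-w_0))$ to $k-H$. By Plancherel's identity, the remaining contribution has $L^2$ norm $O(1/\Xi)$.

On $w\ge0$, the jumps at $-w_i$ contribute $O(1/\Xi)$ uniformly, by (4.9). Since $\mu(z(w))$ is Lipschitz in $w$, replacing it by $\mu(t_i/n)$ in front of $\phi(\Xi(w-w_i))$ also costs $O(1/\Xi)$. Hence, in $L^2((0,1],dz)$,
$$\mathbf 1_{(t_1/n,\,t_2/n]}-G=\phi(\Xi(w-w_2))-\phi(\Xi(w-w_1))+O(1/\Xi).$$
Truncate $\phi$ at $\pm\ell_n^2$ and take cell averages. Since $n\delta^2\le C\ell_n\Xi$,
$$\sum_{t=1}^n\big(\delta\chi_t-\delta G(t/n)-\Delta_t^0\big)^2\le Cn\delta^2\Big(\frac1{\Xi^2}+\frac1{\Xi\ell_n^2}+\frac{\Xi^6}{n^2}\Big)\to0. \tag{4.12}$$

*Step 2: construction of the alternatives.* Apply Lemma 4.4 to $-\delta G$ with $N=n$. Here
$$\Gamma N^{\gamma-1}\le C|\delta|\,\Xi^2e^{\pi\Xi/2}n^{\gamma-1}\le C\log^{-3}n .$$
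Lemma 4.3, with no change of parameter, gives $Y\sim P$ and a process $Y'$ whose law is within $C/\log n$ of $P$. Modify $Y'$ on an event of that probability so that its law is exactly $P$.

Keep only $m$ and the two pasts up to time $0$, and put $\Delta_t=\delta\chi_t+F_t'-F_t$. By (4.12) and Lemmas 4.3 and 4.4, there are $\varepsilon_n\to0$ such that the event
$$\mathcal A=\Big\{\sum_{t=1}^n(\Delta_t-\Delta_t^0)^2\le\varepsilon_n\Big\}$$
has probability at least $1-\varepsilon_n$.

Define $Q_{t_1,t_2}$ as follows. Its past is $(Y_t')_{t\le0}$. Given the values generated at times $1,\dots,t-1$, let $\mathcal K_t$ be the null kernel computed from these values, from $m$, and from the *other* past $(Y_t)_{t\le0}$. Denote its mean by $\lambda_t^0$ and its variance by $v_t\ge(1-\varepsilon)\sigma^2$.

On $\mathcal A$, draw the next value from
$$\mathcal K_t(y)\Big(1+\Delta_t\,\frac{y-\lambda_t^0}{v_t}\Big). \tag{4.13}$$
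For large $n$ this is a probability law, because $\max_t|\Delta_t|\to0$ on $\mathcal A$. Its mean is $\lambda_t^0+\Delta_t$, which is exactly $f_{\theta_1+\delta\chi_t}$ evaluated on the actual history. Its variance is $v_t+o(1)$.

Off $\mathcal A$, draw from $\mathcal K(\lambda,m_t)$, where $\lambda$ is that required mean. By the tower property, $Q_{t_1,t_2}$ satisfies $H_1^{\rm r}$ for $M$ large, and it has the stated variance bounds.

Let $Q^0_{t_1,t_2}$ always use (4.13), with $\Delta^0$ in place of $\Delta$. On $\mathcal A$, the conditional Kullback–Leibler divergence between the two sample laws is at most $C\varepsilon_n$. Their total variation distance therefore tends to zero.

*Step 3: averaging over the dates.* On the space that includes $m$ and $(Y_t)_{t\le0}$, the likelihood ratio of $Q^0_{t_1,t_2}$ with respect to the null is $Z_{1,t_1}Z_{2,t_2}$, where
$$Z_{i,t_i}=\prod_{t=1}^n\Big(1+(-1)^i\delta\,\phi_{t_i}[t]\,\frac{Y_t-\lambda_t^0}{v_t}\Big).$$
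The factorization holds because the supports are disjoint. The uniform mixture over candidate pairs thus has likelihood ratio $\bar Z_1\bar Z_2$, where $\bar Z_i=D^{-1}\sum_{t_i}Z_{i,t_i}$.

By (4.9) and the bound on $\delta$,
$$\sum_t\frac{\delta^2\phi_{t_i}[t]^2}{(1-\varepsilon)\sigma^2}\le(1+o(1))\frac{2n\kappa\delta^2}{\pi\Xi(1-\varepsilon)\sigma^2}\le(2+o(1))(1-\varepsilon)\ell_n .$$
A second-order expansion of each conditional moment then gives
$$\mathbb E_PZ_{i,t_i}^{1+\varepsilon}\le\exp\{(1+o(1))\,\varepsilon(1-\varepsilon^2)\ell_n\}.$$

For fixed $i$, the variables $Z_{i,t_i}-1$, ordered by date, are martingale differences. For such variables, $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ when $1\le p\le2$ (von Bahr and Esseen (1965)). Since $\log D\sim\ell_n$,
$$\mathbb E_P|\bar Z_i-1|^{1+\varepsilon}\le CD^{-\varepsilon}\exp\{(1+o(1))\,\varepsilon(1-\varepsilon^2)\ell_n\}\to0 .$$
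So $\bar Z_1\bar Z_2\to1$ in probability. It is nonnegative with mean one, so it also converges in $L^1$. The average of $\mathbb E_{Q_{t_1,t_2}}\varphi_n$ is therefore $\mathbb E_P\varphi_n+o(1)$. Take for $Q_n$ a pair with the smallest power. $\blacksquare$

### 4.7 Proof of Proposition 3.4

(i) Let $R_t(\vartheta)$ be the residual computed with the weights $a_k(\vartheta)$. Repeat Section 4.1 with
$$\widehat g_j(\vartheta)=\frac1n\sum_{t=j+2}^n\iota_j(Y_{t-2},\dots)\big(R_t(\vartheta)-R_{t-1}(\vartheta)\big).$$
At $\vartheta^*$ the difference equals $e_t-e_{t-1}+F_t-F_{t-1}$, and $\mathbb E|F_t-F_{t-1}|\le Ct^{1-\gamma'}$. Hence $\mathbb E|\widehat g(\vartheta^*)|_*=O(n^{-1/2})$.

For identification, let $X_t=\sum_k(a_k(\vartheta)-a_k(\vartheta^*))h(Y_{t-k})$. If the limit $g(\vartheta)$ vanishes, then $\mathbb E(X_t\mid\mathcal F_{t-2})=X_{t-1}$. Stationarity gives $\mathbb E(X_t-X_{t-1})^2=0$, so $X_t$ is constant by ergodicity. A first nonzero coefficient in $X_t$ would then make $h(Y_0)$ measurable with respect to $\mathcal F_{-1}$. Thus $\vartheta=\vartheta^*$. The same argument with directional derivatives of the weights shows that $\partial g(\vartheta^*)$ is injective.

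(ii) Substitution changes $R_t$ by at most $O_P(n^{-1/2})W_t$, where $\sup_t\mathbb EW_t^4\le C$. The effect on $\widehat\theta_n$ is $O_P(n^{-1/2}e^{\pi\xi_n/2})=o_P(\rho_n)$.

By (4.9), $\sum_t|\psi_\tau[t]|^{4/3}\le Cn/\Xi_n$. Hölder's inequality shows that all the $S_\tau$ change by $O_P(\sqrt n\,\Xi_n^{-3/4})=o_P(\sqrt{q_n})$. All the $\widehat V_\tau^{1/2}$ change by $O_P(1)$.

Finally, with probability tending to one, estimating $\gamma$ moves the integers $\xi_n$ and $\Xi_n$ by at most one. The preceding proofs apply to each of these finitely many deterministic values. $\blacksquare$
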